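# A Shortcut Through the Zoo of Biased SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The Biased ABC assumption of Demidovich, Malinovsky, Sokolov and Richtárik (2023) covers a wide range of biased gradient estimators. Their main convergence theorem bounds the smallest expected squared gradient norm along a run of SGD on a smooth nonconvex function. The existing proofs of bounds of this type combine all iterations with geometric weights. We give a proof that looks at a single iteration: the first one at which the expected objective decreases slowly. It needs no weights and no lemma on recursions, and its bound has no exponential factor.

One constant in the printed theorem is wrong. A counterexample shows that the bias term $c/b$ must in general be $2c/b$. We prove a stronger form of the corrected theorem, recover the printed inequality under an explicit condition on the constants, and show that our limiting error is attained.

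## 1 Introduction

Stochastic Gradient Descent (SGD) (Robbins and Monro, 1951) is often run with directions whose mean differs from the gradient. Compression, zeroth-order oracles and sampling with unknown probabilities all have this effect, and they have been studied under several different models (Bottou et al., 2018; Ajalloeian and Stich, 2020; Beznosikov et al., 2020). Demidovich et al. (2023) brought these models under one assumption. This paper concerns the proof of their main convergence result, Theorem 3 of that work.

The problem is
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ need not be convex.

**Assumption 1.** The gradient of $f$ exists and is $L$-Lipschitz, where $L>0$. A number $f^*\in\mathbb R$ satisfies $f(x)\ge f^*$ for all $x$.

> **Algorithm 1 (BiasedSGD).** Fix $x^0\in\mathbb R^d$ and $\gamma>0$. For $t=0,1,2,\dots$, draw $g^t=g(x^t)$ using fresh randomness and set $x^{t+1}=x^t-\gamma g^t$.

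**Assumption 2 (Biased ABC; Demidovich et al., 2023).** For some $A,B,C,b,c\ge0$ and all $x\in\mathbb R^d$,
$$\langle\nabla f(x),\mathbb E[g(x)]\rangle\ge b\|\nabla f(x)\|^2-c,\tag{1}$$
$$\mathbb E\|g(x)\|^2\le 2A(f(x)-f^*)+B\|\nabla f(x)\|^2+C.\tag{2}$$

Throughout, $b>0$, $T\ge1$ is an integer, and
$$\delta^t=\mathbb E[f(x^t)-f^*],\qquad r^t=\mathbb E\|\nabla f(x^t)\|^2 .$$
Theorem 3 of Demidovich et al. (2023) asserts that, under these assumptions, $LB\gamma\le b$ implies
$$\min_{0\le t\le T-1}r^t\le\frac{2(1+LA\gamma^2)^T}{b\gamma T}\,\delta^0+\frac{LC\gamma}{b}+\frac cb.\tag{3}$$

## 2 Sources of difficulty

The first difficulty is the constant $A$. One step of the method gives a recursion
$$\delta^{t+1}\le(1+a)\delta^t-hr^t+e,\qquad a=LA\gamma^2,\tag{4}$$
with constants $h>0$ and $e\ge0$. If $a=0$, the recursion telescopes. If $a>0$, summing it leaves the term $a\sum_t\delta^t$, and the recursion allows $\delta^t$ to grow exponentially.

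The second difficulty is the constant $c$: inequality (3) is false in the stated generality.

**Claim 1.** *For $f(x)=x^2/2$ there are an estimator, a starting point and a stepsize that satisfy all the hypotheses of (3) and violate (3) for every $T\ge3$.*

The cause is an arithmetic slip in the proof of Lemma 2 of Demidovich et al. (2023). When the one-step inequality is multiplied by $w_t/\gamma$, the term $c\gamma$ is recorded as $cw_t/2$ instead of $cw_t$. After repair, that proof gives (3) with $2c/b$ in place of $c/b$. We call this statement the *corrected theorem*. The Polyak–Łojasiewicz and strongly convex results of that paper do not use the lemma.

## 3 Contributions

- We prove the corrected theorem, with no added hypothesis, by evaluating the one-step inequality at one index (Theorem 1). Appendix A.1 contains the whole proof.
- The same argument replaces $(1+LA\gamma^2)^T$ by $1+LA\gamma^2T$. It also gives a bound on the larger stepsize range $LB\gamma<2b$.
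- We prove (3) exactly as printed whenever $Bc\le C(b-LB\gamma)$, and in particular when $c=0$ or $B=0$ (Corollary 1). In all cases, the level $c/b$ can be approached by taking a small stepsize (Corollary 2).
- We show that the correction is necessary (Claim 1) and that the limit of our bound as $T\to\infty$ is attained (Theorem 2).

## 4 Existing proofs

We know of two ways of solving (4) in the literature.

**Weighting.** Khaled and Richtárik (2023, Lemma 2 and Theorem 2) treat unbiased estimators, borrowing weights from convex analyses such as that of Stich (2019). They define $w_t=w_{t-1}/(1+a)$ and multiply the $t$-th inequality by $w_t$. They then sum and telescope, bound the minimum of $r^t$ by its weighted mean, and estimate $\sum_t w_t$ from below. Mishchenko et al. (2020, Lemma 6) state this argument as a lemma on sequences. Demidovich et al. (2023, Lemma 2) carry it over to biased estimators. These are the works closest to ours.

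**Unrolling.** Dutta et al. (2023) substitute the recursion into itself and estimate the resulting geometric sums. Up to a common factor, this produces the same weighted inequality.

The exponential factor in (3) is not forced by either method. For $a>0$, evaluating the geometric sum exactly replaces $(1+a)^T/T$ by
$$a+\frac{a}{(1+a)^T-1}\le a+\frac1T .$$
So our bound can also be extracted from the older proofs by a further computation. Those proofs also control a weighted mean of the $r^t$, which ours does not. Our point is that the theorem concerns only the minimum, and for the minimum the weights can be dropped altogether.

## 5 New approach: the first slow step

### 5.1 Brief history

We use two familiar ideas. The first is that a nonnegative quantity starting at $\delta^0$ cannot fall by more than $\delta^0/T$ in each of $T$ steps. This underlies the classical nonconvex rates for gradient descent (Nesterov, 2004, Section 1.2.3) and SGD (Ghadimi and Lan, 2013).

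The second is that a method stays in its initial sublevel set for as long as it descends. Inductive and stopping-time versions of this idea are used under generalized smoothness by Li et al. (2023). A first-exit argument is used for noise growing with the objective gap by Wu (2026).

We apply both ideas to the deterministic sequence $(\delta^t)$, so no random stopping time is needed. We have not found this treatment of (4) in earlier work.

### 5.2 One iteration is enough

**Definition 1.** Step $t$ is *slow* if $\delta^t-\delta^{t+1}\le\delta^0/T$.

Recursion (4) bounds $r^t$ in terms of the decrease $\delta^t-\delta^{t+1}$ and the gap $\delta^t$. At any slow step the decrease is small. At the *first* slow step the gap is also at most $\delta^0$, because every earlier step reduced it. Any later growth of $\delta^t$ is irrelevant.

| Proof | Auxiliary object | How the bound is obtained | Remaining estimate |
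|---|---|---|---|
| Weighting | $T$ geometric weights | Weighted sum of $T$ inequalities | Total weight |
| Unrolling | Powers of $1+a$ | $T$ nested inequalities | Geometric sums |
| This paper | One index | One inequality at that index | None |

*Table 1: The work that remains after the one-step inequality, which all three proofs share.*

## 6 Convergence of biased SGD

### 6.1 General nonconvex case

**Theorem 1.** *Under Assumptions 1 and 2, if $\gamma>0$ and $LB\gamma<2b$, then for every $T\ge1$*
$$\min_{0\le t\le T-1}r^t\le\frac{1}{2b-LB\gamma}\left(\frac{2\delta^0}{\gamma T}+L\gamma\,(2A\delta^0+C)+2c\right).\tag{5}$$

If $LB\gamma\le b$, the denominator is at least $b$, so the right side of (5) is at most
$$\frac{2(1+LA\gamma^2T)}{b\gamma T}\,\delta^0+\frac{LC\gamma}{b}+\frac{2c}{b}.$$
Since $1+LA\gamma^2T\le(1+LA\gamma^2)^T$, **the corrected theorem follows.** Keeping the denominator shows when no correction is needed.

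**Corollary 1.** *In the setting of Theorem 1, suppose that $LB\gamma\le b$, and put*
$$\theta=\frac{L\gamma\,\big(Bc-C(b-LB\gamma)\big)}{b\,(2b-LB\gamma)}.$$
*Then $\theta\le LB\gamma c/b^2\le c/b$, and*
$$\min_{0\le t\le T-1}r^t\le\frac{2(1+LA\gamma^2T)}{b\gamma T}\,\delta^0+\frac{LC\gamma}{b}+\frac cb+\theta.\tag{6}$$
*In particular, (3) holds as printed whenever $Bc\le C(b-LB\gamma)$.*

The extra term tends to zero with $\gamma$. The conclusion that BiasedSGD gets arbitrarily close to the level $c/b$ therefore survives.

**Corollary 2.** *Under Assumptions 1 and 2, fix $\varepsilon>0$ and put $S=2A\delta^0+C+Bc/b$. If $\gamma>0$ and $T\ge1$ satisfy*
$$LB\gamma\le b,\qquad LS\gamma\le\frac{b\varepsilon}{2},\qquad T\ge\frac{4\delta^0}{b\gamma\varepsilon},$$
*then $\min_{0\le t\le T-1}r^t\le\varepsilon+c/b$.*

Unless $B=S=0$, there is a largest admissible stepsize. For it, the requirement on $T$ reads
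$$T\ge\frac{4L\delta^0}{b^2\varepsilon}\max\left\{B,\frac{2S}{\varepsilon}\right\}.$$
For $b=1$ and $c=0$, this has the same order as Corollary 1 of Khaled and Richtárik (2023), with our $\varepsilon$ in the role of their $\varepsilon^2$.

### 6.2 Tightness of the neighborhood

**Theorem 2.** *Fix $L,b,\gamma,\Delta>0$ and $A,B,C,c\ge0$ with $LB\gamma<2b$ and $Lb\gamma\le2$. Suppose that*
$$R^2:=\frac{L\gamma\,(2A\Delta+C)+2c}{2b-LB\gamma}$$
*satisfies $0<R^2\le2L\Delta$. Then there is a one-dimensional convex instance of Assumptions 1 and 2, with these constants and with $\delta^0=\Delta$, for which $r^t=R^2$ for all $t\ge0$.*

The number $R^2$ is the limit of the right side of (5). The condition $Lb\gamma\le2$ is automatic when $b^2\le B$. The condition $R^2\le2L\Delta$ is necessary, because Assumption 1 forces $r^0\le2L\delta^0$.

Now let $A=0$, $LB\gamma\le b$ and $Lb\gamma\le2$. Then $R^2=LC\gamma/b+c/b+\theta$ by identity (8) below. If $\theta>0$, Theorem 2 with $\Delta=R^2/(2L)$ violates (3) for large $T$. In this range, therefore, (3) holds for all instances and all $T$ **if and only if** $Bc\le C(b-LB\gamma)$.

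## References

A. Ajalloeian and S. U. Stich. Analysis of SGD with biased gradient estimators. arXiv:2008.00051, 2020.

A. Beznosikov, S. Horváth, P. Richtárik and M. Safaryan. On biased compression for distributed learning. arXiv:2002.12410, 2020.

L. Bottou, F. Curtis and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 60(2):223–311, 2018.

Y. Demidovich, G. Malinovsky, I. Sokolov and P. Richtárik. A guide through the zoo of biased SGD. *NeurIPS*, 2023. Statements and numbering follow arXiv:2305.16296.

A. Dutta, E. H. Bergou, S. Boucherouite, N. Werge, M. Kandemir and X. Li. Demystifying the myths and legends of nonconvex convergence of SGD. arXiv:2310.12969, 2023.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. *Transactions on Machine Learning Research*, 2023. arXiv:2002.03329.

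H. Li, J. Qian, Y. Tian, A. Rakhlin and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.

K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020. arXiv:2006.05988.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22:400–407, 1951.

S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

W. B. Wu. Ordinary nonconvex SGD under distance-dependent moments: finite-horizon stationarity and Nagaev bounds. arXiv:2609.30499, 2026.

## Appendix A. General nonconvex case: proofs

### A.1 Proof of Theorem 1

We start with the standard one-step inequality. Integrating the $L$-Lipschitz gradient from $x^t$ to $x^{t+1}$ gives
$$f(x^{t+1})\le f(x^t)-\gamma\langle\nabla f(x^t),g^t\rangle+\frac{L\gamma^2}{2}\|g^t\|^2 .$$
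Condition on $x^t$ and apply (1) and (2):
$$\mathbb E[f(x^{t+1})-f^*\mid x^t]+\frac\gamma2(2b-LB\gamma)\|\nabla f(x^t)\|^2\le(1+LA\gamma^2)(f(x^t)-f^*)+\frac{LC\gamma^2}{2}+c\gamma .$$
Both terms on the left are nonnegative, so all $\delta^t$ and $r^t$ are finite by induction. Taking expectations and multiplying by $2/\gamma$ gives
$$(2b-LB\gamma)\,r^t\le\frac2\gamma(\delta^t-\delta^{t+1})+L\gamma\,(2A\delta^t+C)+2c.\tag{7}$$

Let $t$ be the first index with $\delta^t-\delta^{t+1}\le\delta^0/T$. It exists and is at most $T-1$, since otherwise $\delta^T<0$. Every earlier step decreased $\delta$, so $\delta^t\le\delta^0$. Substituting these two bounds into (7) gives (5). $\blacksquare$

### A.2 Proof of Corollary 1

Since $2b-LB\gamma\ge b$, the terms of (5) containing $\delta^0$ add up to at most the first term of (6). For the other terms, passing to a common denominator gives
$$\frac{LC\gamma+2c}{2b-LB\gamma}-\frac{LC\gamma+c}{b}=\frac{LB\gamma\,(LC\gamma+c)-bLC\gamma}{b\,(2b-LB\gamma)}=\theta.\tag{8}$$
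This proves (6). The bounds on $\theta$ follow from $C(b-LB\gamma)\ge0$, $2b-LB\gamma\ge b$ and $LB\gamma\le b$.

If $Bc\le C(b-LB\gamma)$, then $\theta\le0$. In that case (6) and $1+LA\gamma^2T\le(1+LA\gamma^2)^T$ give (3). $\blacksquare$

### A.3 Proof of Corollary 2

Inserting $\theta\le LB\gamma c/b^2$ into (6) gives
$$\min_{0\le t\le T-1}r^t\le\frac{2\delta^0}{b\gamma T}+\frac{LS\gamma}{b}+\frac cb .$$
Each of the first two terms is at most $\varepsilon/2$. $\blacksquare$

## Appendix B. Counterexample and tightness: proofs

### B.1 Proof of Claim 1

Take $f(x)=x^2/2$, $f^*=0$ and $L=\gamma=x^0=1$. Let $\xi$ equal $1$ with probability $1/4$ and $0$ otherwise. Define
$$g(x)=\begin{cases}2\xi x,&|x|\le1,\\ x,&|x|>1.\end{cases}$$
Then $\mathbb E[g(x)^2]=x^2$ for all $x$. For $|x|\le1$ we have $x\,\mathbb E[g(x)]=x^2/2\ge x^2-1/2$. For $|x|>1$ we have $x\,\mathbb E[g(x)]=x^2$. Thus Assumption 2 holds with
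$$A=C=0,\qquad B=b=1,\qquad c=\tfrac12,$$
and $LB\gamma=b$.

From $x=\pm1$ the method moves to $(1-2\xi)x\in\{-1,1\}$. Hence $r^t=1=2c/b$ for every $t$. The right side of (3) equals $1/T+1/2$, which is less than $1$ for $T\ge3$. $\blacksquare$

### B.2 Proof of Theorem 2

Take $R>0$, and let $f$ be the shifted Huber function determined by
$$f'(x)=\max\{-R,\min\{Lx,R\}\},\qquad f(0)=\Delta-\frac{R^2}{2L}\ge0 .$$
It is convex and satisfies Assumption 1 with the lower bound $f^*=0$. Put $x^0=R/L$, so that $\delta^0=\Delta$.

Let $s(x)=f'(x)^2/R^2\in[0,1]$. We claim that
$$\Delta\,s(x)\le f(x)\qquad\text{for all }x.\tag{9}$$
If $|x|\le R/L$, then $f(x)=f(0)+s(x)R^2/(2L)\ge s(x)\Delta$. Otherwise $s(x)=1$ and $f(x)\ge\Delta$.

Put $M=2A\Delta+BR^2+C$. The definition of $R^2$ is equivalent to $L\gamma M=2(bR^2-c)$. Therefore
$$p:=\frac{L^2\gamma^2M}{4R^2}=\frac{L\gamma\,(bR^2-c)}{2R^2}$$
satisfies $0\le p\le Lb\gamma/2\le1$. Let $\xi$ be Bernoulli with mean $p$, and define
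$$g(x)=\frac{2\xi}{L\gamma}\,f'(x).$$
The two expressions for $p$, together with $s(x)\le1$ and (9), give
$$f'(x)\,\mathbb E[g(x)]=(bR^2-c)\,s(x)\ge bf'(x)^2-c,$$
$$\mathbb E[g(x)^2]=M\,s(x)\le2Af(x)+Bf'(x)^2+C .$$
So Assumption 2 holds.

At $x=\pm R/L$ we have $f'(x)=Lx$, and the method moves to $(1-2\xi)x$. Every iterate therefore lies in $\{-R/L,R/L\}$, and $r^t=R^2$ for all $t$. $\blacksquare$
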